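Claude

*Autonomous unpublished manuscript*

UDC 519.85

# A short proof of the complexity bounds for gradient-free federated methods with $l_1$ and $l_2$ randomization

**Abstract.** Alashqar, Gasnikov, Dvinskikh and Lobanov bounded the communication rounds, oracle calls and admissible noise of two-point federated methods for nonsmooth convex stochastic optimization. We give a short self-contained proof that treats both randomizations and all norms $l_p$, $1\le p\le2$, together. It uses no volume computations, no concentration of measure and no quoted convergence theorems. Robustness to adversarial noise, a hypothesis of the original argument, is proved. The bound for Local-AC-SA is obtained for quadratic objectives with linear updates, and an example shows that it is false without restrictions.

**Keywords:** gradient-free methods, inexact oracle, federated learning, Poincaré inequality.

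## 1. Introduction

We study the problem
$$\min_{x\in Q\subset\mathbb R^d} f(x):=\mathbb E_\xi f(x,\xi),\tag{1}$$
where $f$ is convex and Lipschitz, and only corrupted values of $f(x,\xi)$ can be observed. Alashqar, Gasnikov, Dvinskikh and Lobanov [1] average $f$ over a small $l_1$ or $l_2$ ball and pass a two-point estimate of the resulting gradient to an accelerated federated method. Their main theorem [1, Theorem 1] gives the complexity of four such methods. It extends the scheme of [2], which goes back to [3].

The proof in [1] is assembled from many parts. Smoothness for the $l_1$ ball comes from a computation with volumes of caps. The second moment of the estimate comes from concentration of measure and fourth moments on the $l_2$ sphere [4], and from a weighted Poincaré inequality on the $l_1$ sphere [5]. Four convergence rates are then quoted from [6–9], under the hypothesis that the bias of the oracle does not accumulate.

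Later work treats some of these parts. When both the norm and the sphere are Euclidean, the spherical Poincaré inequality gives the second moment directly [10, 11], and accelerated methods with a biased oracle are analyzed in [10, 12]. Janz, El Mhamdi and Akhavan [13] cover all norms and spheres for an unaccelerated online method, using concentration theorems for the cone measure.

Here the whole argument is reduced to three short lemmas. Beyond elementary calculus and convexity, their proofs need only the divergence theorem and the Efron–Stein inequality.

## 2. Main contribution and structure

The simplifications are as follows.

- **Smoothness and bias follow from one Cauchy–Schwarz estimate**, the same for both balls. Reading smoothness off the gradient formula is familiar from Gaussian smoothing [14].

- **One inequality for odd functions gives all second moments.** A central difference is odd in the direction, and it stays odd when multiplied by a norm. This removes concentration and fourth moments. The passage from the sphere to a product measure follows [5], and the one-dimensional inequality is proved as in [15]. We extend functions homogeneously of degree one, which works for every $d\ge1$.

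- **One potential inequality replaces the four convergence theorems.** It is Lan's argument [6], with the bias absorbed by the potential in the spirit of [16]. We insert the noise of the nodes into the value of the prox step one summand at a time. This device comes from proofs of Nemirovski's inequality [17]; see [18] for its use with minibatches. It yields the factor $1/B$ for $B$ nodes in every norm, whereas the second moment of an average in $l_\infty$ can be larger by a factor $\ln d$.

Two cases of [1, Theorem 1] need qualification. The parameters of FedAc are not specified there, and we let them depend on the step. Local-AC-SA is treated in the quadratic setting of [8], on which [1] relies. Its unrestricted version is false.

Section 3 describes the smoothing, and Section 4 states the methods and the theorem. The lemmas are proved in Section 5. Appendix A deduces the theorem, and Appendix B gives the counterexample.

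## 3. Smoothing schemes

### 3.1. Notation and assumptions

Let $p\in[1,2]$ and $1/p+1/q=1$. We write $|\cdot|$ for the Euclidean norm, so that $\|\cdot\|_q\le|\cdot|\le\|\cdot\|_p$. The set $Q$ is convex and compact, $x_0\in Q$ is the starting point, $x_*$ solves (1), and $f_*=f(x_*)$.

The index $r\in\{1,2\}$ specifies the randomization. The vectors $e$ and $\tilde e$ are uniform on the unit $l_r$ sphere and the unit $l_r$ ball, independently of $\xi$. The set $Q_\gamma$ consists of the points within $l_r$ distance $\gamma$ of $Q$.

**Assumption 1** (Lipschitz continuity). On $Q_\gamma$ the function $f(\cdot,\xi)$ is convex, $M(\xi)$-Lipschitz in $l_p$ and $M_2(\xi)$-Lipschitz in $l_2$, where $\mathbb EM(\xi)^2\le M^2$ and $\mathbb EM_2(\xi)^2\le M_2^2$.

**Assumption 2** (bounded noise). An oracle call draws a fresh $\xi$ and returns $f_\delta(x,\xi)=f(x,\xi)+\delta(x)$ at two points of $Q_\gamma$. The function $\delta$ is measurable and $|\delta|\le\Delta$.

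Fix a differentiable prox function $\omega$ that is $1$-strongly convex on $Q$ in the $l_p$ norm, and put
$$V(u,z)=\omega(u)-\omega(z)-\langle\nabla\omega(z),u-z\rangle\ \ge\ \tfrac12\|u-z\|_p^2 .$$
Let $R>0$ satisfy $2V(x_*,x_0)\le R^2$.

As in [1], $R$ is the initial distance up to a factor $O(\sqrt{\ln d})$. For $p=2$, take $\omega=\frac12|\cdot|^2$. In general, take $p'=\max\{p,\,1+1/\ln(3d)\}$. Then $\|\cdot\|_p\le3\|\cdot\|_{p'}$, and $\frac12\|\cdot\|_{p'}^2$ is $(p'-1)$-strongly convex in $l_{p'}$ [19]. Hence $\omega(x)=\frac{9}{2(p'-1)}\|x-x_0\|_{p'}^2$ allows $R=3\sqrt{\ln(3d)}\,\|x_0-x_*\|_p$.

### 3.2. Smooth approximation

Let $Z\in\mathbb R^d$ have independent coordinates with density $w(t)\propto\exp(-|t|^r/r)$. The two schemes differ only in the following data.

| | $l_1$ randomization | $l_2$ randomization |
|---|---|---|
| coordinates of $Z$ | Laplace | Gaussian |
| $\nu(z)$ | $\operatorname{sign}(z)$ | $z$ |
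| $\lambda:=\lvert\nu(e)\rvert$ | $\sqrt d$ | $1$ |
| $\kappa:=\mathbb E\Vert\nu(Z)\Vert_q^2\ge1$ | $d^{2-2/p}$ | $\le3\min\{q,2\ln(3d)\}\,d^{2-2/p}$ |

The last entry follows from $\mathbb E\|Z\|_q^2\le(d\,\mathbb E|Z_1|^k)^{2/k}\le kd^{2/k}$ with $k=\min\{q,2\ln(3d)\}$. Up to absolute constants, $\kappa$ is the quantity $\kappa(p,d)$ of [1, Lemma 2].

Write the radius as $\gamma=\lambda\tau$. Extend $f$ from $Q_\gamma$ to an $M_2$-Lipschitz function on Euclidean $\mathbb R^d$, and set
$$f_\gamma(x)=\mathbb Ef(x+\gamma\tilde e).$$

**Lemma 1.** *The function $f_\gamma$ is continuously differentiable, and it is convex on $Q$. With $\rho=\sqrt2\,\tau M_2$ and $L=\sqrt d\,M/\tau$, all $x,y\in Q$ satisfy*
$$f(x)\le f_\gamma(x)\le f(x)+\rho,\qquad \|\nabla f_\gamma(x)\|_q\le M_2,\qquad\|\nabla f_\gamma(x)-\nabla f_\gamma(y)\|_q\le L\|x-y\|_p .$$

The proof is in Section 5.1.

### 3.3. Randomization with two-point feedback

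Both gradient estimates of [1] have the form
$$g(x)=\frac d{2\gamma}\bigl(f_\delta(x+\gamma e,\xi)-f_\delta(x-\gamma e,\xi)\bigr)\,\nu(e).\tag{2}$$

**Lemma 2.** *With $\beta=\sqrt d\,\Delta/\tau$, every $x\in Q$ satisfies*
$$\|\mathbb Eg(x)-\nabla f_\gamma(x)\|_q\le\beta,\qquad\bigl(\mathbb E\|g(x)\|_q^2\bigr)^{1/2}\le\sqrt\kappa\,(32M_2+\beta).$$

The proof is in Section 5.2.

## 4. Federated learning

There are $B$ nodes and $N$ communication rounds. Each node makes $K$ oracle calls per round, so the total number of calls is $T=NKB$.

### 4.1. First-order algorithms

Fix a number of steps $n$ and a number $A>0$. Put $a_t=\eta t$ and $A_t=\eta t(t+1)/2$, where $\eta$ is chosen so that $A_n=A$. Starting from $z_0=x_0$, the AC-SA method [6] computes, for $t=1,\dots,n$,
$$\begin{aligned}
y_t&=(A_{t-1}x_{t-1}+a_tz_{t-1})/A_t,\\
z_t&=\operatorname*{arg\,min}_{u\in Q}\{a_t\langle G_t,u\rangle+V(u,z_{t-1})\},\\
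x_t&=(A_{t-1}x_{t-1}+a_tz_t)/A_t,
\end{aligned}\tag{3}$$
where $G_t$ estimates the gradient at $y_t$. The four methods use (3) as follows.

- *Minibatch Accelerated SGD* [7] has $n=N$ and $K=1$. The vector $G_t$ is the average of one estimate from each node.

- *Single-Machine Accelerated SGD* [7] has $n=NK$ and $B=1$.

- *Local-AC-SA* [8] occurs in the theorem with $N=1$. Each node runs (3) for $n=K$ steps on its own estimates, and the outputs are averaged. The rate that [1] quotes from [8] is for quadratic objectives and linear updates. Accordingly, the *quadratic setting* means that $p=2$, $\omega=\frac12|\cdot|^2$, $f$ is quadratic on $Q_\gamma$, and the local steps $z_{t-1}-a_tG_t$ stay in $Q$ without projection.

- *FedAc* [9] occurs in the theorem with $B=1$, so averaging does nothing and $n=NK$. Without constraints and in the Euclidean norm, (3) gives $z_t=z_{t-1}-a_tG_t$ and $x_t=y_t-(a_t^2/A_t)G_t$. This is the FedAc update with its four parameters, in the order of [9], equal to $(\infty,\,A_t/a_t,\,a_t^2/A_t,\,a_t)$. We use these parameters and take (3) as the form of the update on $Q$. We claim nothing for the constant tunings of [9], whose published rates carry extra logarithms.

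Below, $\mathbb E_t$ is the expectation conditional on everything before step $t$.

**Lemma 3.** *In (3), let $G_t=\frac1B\sum_{b=1}^Bg_{t,b}$, where the summands are conditionally independent and, for some $\sigma\ge2M_2$,*
$$\|\mathbb E_tG_t-\nabla f_\gamma(y_t)\|_q\le\beta,\qquad\mathbb E_t\|g_{t,b}-\mathbb E_tg_{t,b}\|_q^2\le\sigma^2 .$$
*If $n^2\ge8LA$ or $B=1$, then*
$$\mathbb Ef(x_n)-f_*\le\frac{R^2}A+2\rho+2\beta^2A+\frac{8\sigma^2A}{nB}.\tag{4}$$

The proof is in Section 5.3.

### 4.2. Zero-order algorithms

We may assume $0<\varepsilon\le M_2R$, since otherwise $x_0$ is already an $\varepsilon$-solution. Put
$$\sigma=66\sqrt\kappa\,M_2,\qquad N_0=\frac{20\,d^{1/4}\sqrt{MM_2}\,R}{\varepsilon},\qquad T_0=\frac{128\,\sigma^2R^2}{\varepsilon^2},\qquad n_0=\lceil\min\{N_0,T_0\}\rceil .$$

**Theorem 1.** *Take $\tau=\varepsilon/(12M_2)$ and $A=4R^2/\varepsilon$. Let Assumptions 1 and 2 hold with*
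$$\Delta\le\frac{\varepsilon^2}{72\sqrt d\,M_2R}.$$
*With the estimate (2), for either randomization, each method below returns a point $\hat x\in Q$ such that $\mathbb Ef(\hat x)-f_*\le\varepsilon$.*

| Method | $N$ | $K$ | $B$ |
|---|---|---|---|
| Minibatch Accelerated SGD | $n_0$ | $1$ | $\lceil T_0/n_0\rceil$ |
| Single-Machine Accelerated SGD | $1$ | $\lceil T_0\rceil$ | $1$ |
| Local-AC-SA (quadratic setting) | $1$ | $n_0$ | $\lceil T_0/n_0\rceil$ |
| FedAc | any $N\le T_0$ | $\lceil T_0/N\rceil$ | $1$ |

*In every case $T\le3T_0=O(\kappa M_2^2R^2/\varepsilon^2)$. In particular, $T$ obeys the following bounds.*

| | $l_1$ randomization | $l_2$ randomization |
|---|---|---|
| $p=2$ | $O(dM_2^2R^2/\varepsilon^2)$ | $O(dM_2^2R^2/\varepsilon^2)$ |
| $p=1$ | $O(M_2^2R^2/\varepsilon^2)$ | $O(\ln(3d)\,M_2^2R^2/\varepsilon^2)$ |

The proof is in Appendix A.

**Remark 1.** These are the orders of $\Delta$, $N$, $K$, $B$ and $T$ in [1, Theorem 1], except that the requirement imposed there on $N$ for FedAc is not needed. The noise threshold involves $R$ rather than the diameter of $Q$, and no relation between $d$ and $\varepsilon$ is assumed.

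## 5. Proofs

### 5.1. Proof of Lemma 1

The density of $Z$ depends only on $S=\|Z\|_r$. We may therefore take $e=Z/S$, and $e$ is independent of $S$. Note that $\mathbb ES^r=d$. We have
$$\mathbb E\,\nu(e)\nu(e)^\top=\frac{\lambda^2}dI,\qquad\mathbb E\|\nu(e)\|_q^2=\frac{\lambda^2}d\kappa,\qquad\lambda^2\,\mathbb E|e|^2\le2.\tag{5}$$
The first identity follows from symmetry under permutations and sign changes. The second is trivial for $r=1$, and for $r=2$ it reads $\kappa=\mathbb ES^2\,\mathbb E\|e\|_q^2$. The third relation is trivial for $r=2$. For $r=1$ it follows from $2d=\mathbb E|Z|^2=\mathbb ES^2\,\mathbb E|e|^2\ge d^2\,\mathbb E|e|^2$.

Averaging preserves convexity and the Lipschitz constant $M_2$. On $Q$, Jensen's inequality and (5) give
$$0\le f_\gamma-f\le\gamma M_2\,\mathbb E|\tilde e|\le\gamma M_2\,\mathbb E|e|\le\rho .$$

The outer unit normal of the ball is $\nu/\lambda$. By the divergence theorem, $\mathbb E\nabla F(\tilde e)=c\,\mathbb E[F(e)\nu(e)]$ for smooth $F$, with $c$ independent of $F$. Testing on the coordinate functions and using $\langle e,\nu(e)\rangle=1$ gives $c=d$. Hence
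$$\nabla f_\gamma(x)=\frac d\gamma\,\mathbb E[f(x+\gamma e)\nu(e)].\tag{6}$$
This holds first for smooth $f$, and then for Lipschitz $f$ by uniform approximation. In particular $f_\gamma\in C^1$ and $\|\nabla f_\gamma\|_q\le|\nabla f_\gamma|\le M_2$.

For a bounded function $\psi$ and a Euclidean unit vector $u$, Cauchy–Schwarz and (5) give $\mathbb E[\psi(e)\langle\nu(e),u\rangle]\le(\lambda/\sqrt d)\sup|\psi|$. Therefore
$$\Bigl\|\frac d\gamma\,\mathbb E[\psi(e)\nu(e)]\Bigr\|_q\le\frac{\sqrt d}\tau\,\sup|\psi|.\tag{7}$$
Taking $\psi(e)=f(x+\gamma e)-f(y+\gamma e)$ and using (6) gives the constant $L$. ∎

### 5.2. Proof of Lemma 2

*The noise.* By (6) and the symmetry of $e$, the bias equals $\frac d\gamma\mathbb E[\delta(x+\gamma e)\nu(e)]$. By (7) its norm is at most $\beta$. The contribution of $\delta$ to $g(x)$ has norm at most $\frac{d\Delta}\gamma\|\nu(e)\|_q$, and so has second moment at most $\kappa\beta^2$ by (5).

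For fixed $\xi$, the rest of $g(x)$ has the form $M_2(\xi)\,d\,h(e)\nu(e)$, where $h$ is odd and $1$-Lipschitz in the Euclidean norm. By Minkowski's inequality it remains to show that
$$d^2\,\mathbb E\|h(e)\nu(e)\|_q^2\le32^2\kappa.\tag{8}$$

*An inequality for odd functions.* If $\Psi$ is odd and locally Lipschitz, with gradient of polynomial growth, then
$$\mathbb E\Psi(Z)^2\le7\,\mathbb E|\nabla\Psi(Z)|^2.\tag{9}$$
To see this, note that $(t+s)^r\ge t^r+s^r$ for $t,s\ge0$. Thus
$$\mathbb P(Z_1>t)\le w(t)\int_0^\infty\exp(-s^r/r)\,ds\le\sqrt{\pi/2}\;w(t).$$
For a function $\psi$ of one variable with $\psi(0)=0$, Fubini's theorem now gives
$$\mathbb E\psi(Z_1)^2\le\int_{\mathbb R}2|\psi(t)\psi'(t)|\,\mathbb P(Z_1>|t|)\,dt\le\sqrt{2\pi}\;\mathbb E|\psi(Z_1)\psi'(Z_1)| .$$
By Cauchy–Schwarz, $\operatorname{Var}\psi(Z_1)\le7\,\mathbb E\psi'(Z_1)^2$, and this bound is unchanged by adding a constant to $\psi$. Apply it in each coordinate in the Efron–Stein inequality $\operatorname{Var}\Psi\le\sum_i\mathbb E\operatorname{Var}_{Z_i}\Psi$ [20, Theorem 3.1]. Since an odd $\Psi$ has mean zero, (9) follows.

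*Homogeneous extension.* Put $H(su)=s\,h(u)$ for $s\ge0$ and $\|u\|_r=1$. Then $H(Z)\nu(Z)=S^rh(e)\nu(e)$. By independence and $\mathbb ES^{2r}\ge d^2$, the left side of (8) is at most
$$J:=\mathbb E\bigl[H(Z)^2\|\nu(Z)\|_q^2\bigr].$$

Oddness gives $|h(u)|\le|u|$. For $z=su$ and $z'=s'u'$ we have $s'(u-u')=(z-z')-(s-s')u$, so
$$|H(z)-H(z')|\le|s-s'|\,|u|+s'|u-u'|\le|z-z'|+2|s-s'|\,|u|\le3\lambda|u|\,|z-z'| .$$
The last step uses $\|\cdot\|_r\le\lambda|\cdot|$, which gives both $|s-s'|\le\lambda|z-z'|$ and $1\le\lambda|u|$. Thus $|\nabla H(Z)|\le3\lambda|e|$ almost surely, and (9) yields
$$\mathbb EH(Z)^2\le63\,\lambda^2\,\mathbb E|e|^2 .$$

If $r=1$, then $\|\nu(Z)\|_q^2=\kappa$, and $J\le126\kappa$ by (5).

If $r=2$, apply (9) once more, to the odd function $H(z)\|z\|_q$. Its gradient has length at most $3\|z\|_q+|H(z)|$. Hence $J\le14(9\kappa+63)\le1008\kappa$. This proves (8). ∎

### 5.3. Proof of Lemma 3

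Consider the potential
$$P_t=A_t\bigl(f_\gamma(x_t)-f_*\bigr)+V(x_*,z_t).$$
Both terms are nonnegative, because $f_\gamma\ge f$ on $Q$. In particular $\|x_*-z_t\|_p\le\sqrt{2P_t}$.

*One step.* Let $\ell$ be the linearization of $f_\gamma$ at $y_t$, and let $D=\|z_t-z_{t-1}\|_p$. We have $\|x_t-y_t\|_p=a_tD/A_t$ and $a_t^2\le2\eta A_t$. The two gradient bounds of Lemma 1 therefore give
$$A_t\bigl(f_\gamma(x_t)-\ell(x_t)\bigr)\le\min\{L\eta D^2,\ 2M_2a_tD\}\le\frac{D^2}4+\frac{\sigma^2a_t^2}B.\tag{10}$$
If $n^2\ge8LA$, the second inequality holds because $L\eta\le\frac14$. If $B=1$, it holds because $2M_2a_tD\le D^2/4+4M_2^2a_t^2$.

Since $\ell$ is affine and $\ell\le f_\gamma$ on $Q$,
$$A_t\ell(x_t)\le A_{t-1}f_\gamma(x_{t-1})+a_t(f_*+\rho)+a_t\langle\nabla f_\gamma(y_t),z_t-x_*\rangle.\tag{11}$$
The optimality condition for $z_t$, tested at $x_*$, can be written as
$$V(x_*,z_t)\le V(x_*,z_{t-1})-V(z_t,z_{t-1})+a_t\langle G_t,x_*-z_t\rangle.\tag{12}$$
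Add (10)–(12), use $D^2/4\le\frac12V(z_t,z_{t-1})$, and split $G_t-\nabla f_\gamma(y_t)$ into its bias and its centered part. The result is
$$P_t-P_{t-1}\le a_t\rho+\frac{\sigma^2a_t^2}B+a_t\beta\sqrt{2P_t}+\Phi\bigl(a_t(G_t-\mathbb E_tG_t)\bigr),\tag{13}$$
where
$$\Phi(v)=\max_{u\in Q}\bigl\{\langle v,x_*-u\rangle-\tfrac12V(u,z_{t-1})\bigr\},\qquad\Phi(0)=0 .$$

*The batch.* Let $u(v)$ be the maximizer. By strong concavity, the expression in braces is at most $\Phi(v)-\frac14\|u-u(v)\|_p^2$. Also $\langle v',u(v)-u\rangle\le\|v'\|_q^2+\frac14\|u-u(v)\|_p^2$. Hence
$$\Phi(v+v')\le\Phi(v)+\langle v',x_*-u(v)\rangle+\|v'\|_q^2 .$$
Starting from $v=0$, add the $B$ vectors $v'=\frac{a_t}B(g_{t,b}-\mathbb E_tg_{t,b})$ one at a time. Each is conditionally centered and independent of the preceding ones, so every linear term has mean zero. The last term of (13) thus has expectation at most $\sigma^2a_t^2/B$.

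*Summation.* Let $m=\max_{0\le t\le n}\mathbb EP_t$, which is finite because $Q$ is compact. Sum (13) up to the maximizing index and take expectations. Since $P_0\le R^2/2$ and $\sum_ta_t^2\le a_nA\le2A^2/n$, Jensen's inequality gives
$$m\le\frac{R^2}2+\rho A+\frac{4\sigma^2A^2}{nB}+\beta A\sqrt{2m}.$$
The last term is at most $m/2+\beta^2A^2$. Together with $A(\mathbb Ef(x_n)-f_*)\le m$, this proves (4). ∎

## 6. Conclusion

The two-point bounds of [1] rest on three inequalities. Inequality (7) controls smoothness and bias, (9) controls the second moment, and (13) controls the method. The same inequalities show that adversarial noise of order $\varepsilon^2/(\sqrt d\,M_2R)$ is admissible, so no separate robustness hypothesis is needed.

## Appendix A. Proof of Theorem 1

The choices of $\tau$ and $A$ and the bound on $\Delta$ give
$$\rho\le\frac\varepsilon8,\qquad\beta\le\frac\varepsilon{6R}\le M_2,\qquad8LA=\frac{384\sqrt d\,MM_2R^2}{\varepsilon^2}\le N_0^2 .$$
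By Lemma 2, the estimate $g(x)$ has bias at most $\beta$, and
$$\mathbb E\|g(x)-\mathbb Eg(x)\|_q^2\le4\,\mathbb E\|g(x)\|_q^2\le\sigma^2.$$

In every row of the table, $n=NK$ satisfies $T_0\le nB\le3T_0$, and either $n\ge N_0$ or $B=1$. Each of the four terms in (4) is then at most $\varepsilon/4$. Lemma 3 therefore proves the theorem for Minibatch Accelerated SGD, Single-Machine Accelerated SGD and FedAc.

For Local-AC-SA we average the iterates $y_t^b,z_t^b,x_t^b$ over the nodes $b$, as in [8]. The updates are linear and $Q$ is convex, so the averages $y_t,z_t,x_t$ satisfy (3) with $g_{t,b}=g(y_t^b)$. Since $f$ is quadratic, (6) shows that $\nabla f_\gamma$ is affine on $Q$. Thus $\nabla f_\gamma(y_t)=\frac1B\sum_b\nabla f_\gamma(y_t^b)$, and the bias of $G_t$ is again at most $\beta$. Lemma 3 applies to the averages. ∎

## Appendix B. The restriction on Local-AC-SA

Read without restrictions, the Local-AC-SA case of [1, Theorem 1] says that $N=1$ and $K=O(1/\varepsilon)$ suffice when $d=M=M_2=R=1$. We show that this fails for every $p$, even for linear objectives. The instance is standard (see [21, Lemma 10]), and related limitations of one-shot averaging appear in [22].

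**Proposition 1.** *Let $0<\varepsilon<1/2$, $Q=[-1,1]$, $x_0=0$, $\delta=0$ and $f(x,\xi)=\xi x$ with $\xi\in\{-1,1\}$. Suppose that each node makes $K$ oracle calls without communication and returns a point of $Q$. If the average $\hat x$ of these points has expected error at most $\varepsilon$ for every law of $\xi$, then $K\ge1/(16\varepsilon^2)$, whatever the number of nodes.*

*Proof.* Consider the two laws with $\mathbb E_\pm\xi=\pm\mu$, where $\mu=2\varepsilon$. The error at $x$ is $\mu(1\pm x)$.

A node sees $K$ samples. Their two joint laws have Hellinger affinity $(1-\mu^2)^{K/2}$, so their total variation distance is at most $\sqrt{1-(1-\mu^2)^K}\le\mu\sqrt K$. The expected output of a node therefore differs by at most $2\mu\sqrt K$ between the two laws. By linearity the same holds for $\hat x$. Adding the two expected errors gives
$$\mu=2\varepsilon\ge\mu\,(2+\mathbb E_+\hat x-\mathbb E_-\hat x)\ge2\mu\,(1-\mu\sqrt K).$$
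Hence $\mu\sqrt K\ge1/2$, which is the claim. ∎
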